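# A Short Proof for the Zero Diagonal Algorithm

Claude

*Autonomous unpublished manuscript*

***Abstract*—A sum-of-squares decomposition of a sparse polynomial often needs only a few monomials. The zero diagonal algorithm of Seiler, Zheng and Balas discards monomials that cannot occur. Their main theorem says that the algorithm prunes at least as much as the Newton polytope method and loses no decomposition. This paper derives both conclusions from one condition on midpoints. The proof uses no semidefinite matrices and no polytope theory, and it yields the Newton polytope bound instead of assuming it. One inclusion in the original statement is false as printed. It is proved here in its intended form, which is then shown to be optimal.**

## I. Introduction

Writing a polynomial as a sum of squares (SOS) certifies that it is nonnegative. Once a list of candidate monomials is fixed, such a certificate can be sought by semidefinite programming [1], [5]. The length of the list determines the size of the program.

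The classical way to shorten the list is Reznick's theorem that the degree vector of every usable monomial lies in half the Newton polytope [8]. Kojima, Kim and Waki [3] start from this bound and then eliminate monomials with a midpoint test. Related reductions appear in [4], and interpretations by facial reduction in [11], [6]. The zero diagonal algorithm of Seiler, Zheng and Balas [10] applies the same test without first computing the polytope. Theorem 3 of [10] compares its output with the Newton polytope and with the SOS decompositions. The proof there rests on four results: the Gram matrix representation, the vanishing of a row of a positive semidefinite matrix with its diagonal entry, the vertex representation of a polytope, and Reznick's theorem.

This paper gives a proof that uses none of the four. The output of the algorithm and the set of degree vectors in an SOS decomposition satisfy the same midpoint condition. A single lemma, applied to both sets, therefore replaces both the vertex argument of [10] and the appeal to Reznick's theorem in [3], [10]. The simplification lies in this arrangement, and the individual ideas are older. The closest earlier work is Reznick's theory of mediated sets [9] (see also [2]), which contains versions of the midpoint condition, the deletion procedure and both lemmas below. Lemma 1 also underlies the test in [3]. The proof of Lemma 2 is a finite version of the maximal measure argument in Choquet theory [7].

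The statement in [10] needs one correction. Its last clause places all lattice points of the Newton polytope of each squared polynomial in the output. This fails for an example in [10] itself. The clause holds for the monomials that actually occur, which is how the text of [10] describes the theorem, and that is the version proved here. Section V shows that this version cannot be improved and determines exactly when the printed one is true.

## II. SOS Polynomials

Let $\mathbb N=\{0,1,\ldots\}$, and write $x^\alpha=x_1^{\alpha_1}\cdots x_n^{\alpha_n}$ for a degree vector $\alpha\in\mathbb N^n$. The *support* of a real polynomial $f$, written $\operatorname{supp}f$, is the set of degree vectors whose coefficients are nonzero. Throughout, $p=\sum_\alpha c_\alpha x^\alpha$ is a real polynomial with support $\mathcal A$. It is *SOS* if $p=\sum_{i=1}^m f_i^2$ for some real polynomials $f_i$.

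Let $S\subseteq\mathbb N^n$ be finite. Call $\alpha\in S$ an *end* of $S$ if there is no $\delta\ne0$ with both $\alpha+\delta$ and $\alpha-\delta$ in $S$. Let $E(S)$ be the set of ends. The midpoint condition used in this paper is

$$
2\alpha\in\mathcal A\quad\text{for every }\alpha\in E(S). \tag{1}
$$

**Lemma 1.** *If $p=\sum_{i=1}^m f_i^2$, then $F:=\bigcup_i\operatorname{supp}f_i$ satisfies (1).*

*Proof.* Let $\alpha\in E(F)$, and let $a_i$ be the coefficient of $x^\alpha$ in $f_i$. The only way to write $2\alpha$ as a sum of two points of $F$ is $\alpha+\alpha$. Hence $c_{2\alpha}=\sum_i a_i^2$, which is positive because $\alpha\in F$. ∎

## III. Newton Polytope

The *Newton polytope* $C(f)$ is the set of convex combinations of the points of $\operatorname{supp}f$. Thus $\frac12C(p)$ is the set of convex combinations of the points of $\frac12\mathcal A$. Nothing beyond this definition is needed.

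**Lemma 2.** *If a finite set $S\subseteq\mathbb N^n$ satisfies (1), then $S\subseteq\frac12C(p)$.*

*Proof.* Fix $\sigma\in S$. Choose weights $(\lambda_\alpha)_{\alpha\in S}$ that maximize $\sum_\alpha\lambda_\alpha\|\alpha\|_2^2$ subject to

$$
\lambda_\alpha\ge0,\qquad \sum_\alpha\lambda_\alpha=1,\qquad \sum_\alpha\lambda_\alpha\alpha=\sigma. \tag{2}
$$

A maximizer exists because the feasible set is compact and contains the unit weight at $\sigma$. Suppose $\lambda_\alpha>0$ and $\alpha\pm\delta\in S$ with $\delta\neq0$. Moving half of the weight at $\alpha$ to each of $\alpha\pm\delta$ preserves (2) and raises the objective by $\lambda_\alpha\|\delta\|_2^2$, a contradiction. So $\sigma$ is a convex combination of ends of $S$, and these lie in $\frac12\mathcal A$ by (1). ∎

## IV. Zero Diagonal Algorithm

The algorithm of [10] maintains a finite set $M\subseteq\mathbb N^n$, together with the linear equations that express $p=\sum_{\beta,\gamma\in M}Q_{\beta,\gamma}x^{\beta+\gamma}$. When one of the equations reads $Q_{\alpha,\alpha}=0$, it removes $\alpha$ from $M$ and drops row and column $\alpha$ of $Q$ from all the equations.

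For $\alpha\in M$, the unknown $Q_{\alpha,\alpha}$ occurs in just one equation:

$$
Q_{\alpha,\alpha}+\sum_{\delta\ne0:\ \alpha\pm\delta\in M}Q_{\alpha+\delta,\alpha-\delta}=c_{2\alpha}. \tag{3}
$$

This reads $Q_{\alpha,\alpha}=0$ exactly when $\alpha\in E(M)$ and $2\alpha\notin\mathcal A$. The algorithm is therefore the one in Table I, and it stops exactly when the current set satisfies (1).

**Table I. The zero diagonal algorithm in terms of degree vectors**

| Step | Operation |
|---|---|
| 1 | `Given:` A polynomial $p$ with support $\mathcal A$. |
| 2 | `Initialization:` Set $k=0$ and choose a finite $M_0\subseteq\mathbb N^n$ containing $\frac12C(p)\cap\mathbb N^n$. |
| 3 | `Iteration:` Increase $k$ by one and let $D=\{\alpha\in E(M_{k-1}):2\alpha\notin\mathcal A\}$. |
| 4 | If $D\ne\emptyset$, form $M_k$ by deleting one or more points of $D$ from $M_{k-1}$, and go to Step 3. |
| 5 | `Return:` $M_k:=M_{k-1}$. |

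For $\deg p\le 2d$, the default choice of $M_0$ consists of all degree vectors with coordinate sum at most $d$. It meets the requirement in Step 2 because that bound holds on $\frac12\mathcal A$, and hence on $\frac12C(p)$.

**Theorem 1.** *The algorithm stops after $k_f\le|M_0|+1$ iterations, and $M_{k_f}\subseteq\frac12C(p)\cap\mathbb N^n$. If $p=\sum_{i=1}^m f_i^2$, then $\operatorname{supp}f_i\subseteq M_{k_f}$ for every $i$.*

*Proof.* Every iteration but the last deletes a point, which gives the bound on $k_f$. The final set satisfies (1), so it lies in $\frac12C(p)$ by Lemma 2.

The set $F=\bigcup_i\operatorname{supp}f_i$ also satisfies (1), by Lemma 1. Lemma 2 then gives $F\subseteq\frac12C(p)\cap\mathbb N^n\subseteq M_0$. Suppose $F\subseteq M_{k-1}$. Any $\alpha\in F$ that is an end of $M_{k-1}$ is an end of the subset $F$, so $2\alpha\in\mathcal A$. Thus no point of $F$ is deleted, and $F\subseteq M_k$. By induction, $F\subseteq M_{k_f}$. ∎

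No degree bound on the $f_i$ was assumed. Taking convex hulls in Theorem 1 gives

$$
C(f_i)\subseteq\operatorname{convhull}(M_{k_f})\subseteq\tfrac12C(p), \tag{4}
$$

which includes Reznick's bound [8].

Theorem 3 of [10] is printed with the last conclusion

$$
C(f_i)\cap\mathbb N^n\subseteq M_{k_f}. \tag{5}
$$

The argument given there shows that a deleted monomial has coefficient zero in each $f_i$. Its degree vector can nevertheless lie in $C(f_i)$, as the following example shows.

*Example.* The polynomial $p=x_1^2+x_2^2+x_1^4x_2^4$ from [10] is a sum of four squares, one for each choice of signs:

$$
p=\sum_{s,t\in\{-1,1\}}\left(\frac{x_1+s\,x_2+t\,x_1^2x_2^2}{2}\right)^2 .
$$

Each $C(f_i)$ equals $\frac12C(p)$, the triangle with corners $(1,0)$, $(0,1)$ and $(2,2)$. Its only other lattice point is $(1,1)$, which is not the midpoint of two corners. By Theorem 1, $M_{k_f}$ lies in this triangle. If $M_{k_f}$ contained $(1,1)$, that point would be an end, and (1) would fail because $x_1^2x_2^2$ is not a term of $p$. Hence $(1,1)\in C(f_i)\setminus M_{k_f}$, and (5) is false.

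## V. Optimality of the Pruned Set

This section is not needed for the proof above. It shows that Theorem 1 is the strongest statement of its kind. Inclusion (5) fails whenever the algorithm improves on the Newton polytope method for an SOS polynomial. Moreover, no rule that sees only $\mathcal A$ can prune further and still keep every decomposition. The construction for the second fact is a variant of Reznick's sums of binomial squares on mediated sets [9].

**Theorem 2.** *Let $p\neq0$ be SOS.*

1. *Inclusion (5) holds for every SOS decomposition of $p$ if and only if $M_{k_f}=\frac12C(p)\cap\mathbb N^n$.*
2. *Some polynomial with support $\mathcal A$ has an SOS decomposition that uses every monomial $x^\sigma$ with $\sigma\in M_{k_f}$.*

*Proof.* 1) If the equality holds, then (5) follows from (4). For the converse, take a decomposition $p=\sum_{i=1}^m f_i^2$ and let $F=\bigcup_i\operatorname{supp}f_i$. For a unit vector $u\in\mathbb R^m$ outside finitely many hyperplanes, $h=\sum_i u_if_i$ has support $F$. Expanding the squares shows that

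$$
p=h^2+\sum_i(f_i-u_ih)^2 .
$$

Every point of $\mathcal A$ is a sum of two points of $F$, so $\frac12C(p)\subseteq C(h)$. Inclusion (5) for $h$ now gives $\frac12C(p)\cap\mathbb N^n\subseteq M_{k_f}$. Theorem 1 gives the reverse inclusion.

2) Put $S=M_{k_f}$, and let $K$ be the set of nonnegative combinations of the squares $(x^\beta-x^\gamma)^2$ with $\beta,\gamma\in S$. This cone is finitely generated and hence closed. Fix $\sigma\in S$, and repeat the maximization in Lemma 2 with the added constraint

$$
\sum_{\alpha\in S}\lambda_\alpha x^{2\alpha}-x^{2\sigma}\in K. \tag{6}
$$

The feasible set is still compact and still contains the unit weight at $\sigma$. Moving the weight at $\alpha$ to $\alpha\pm\delta$ adds $\frac12\lambda_\alpha(x^{\alpha+\delta}-x^{\alpha-\delta})^2$ to the polynomial in (6), so this move preserves the added constraint. A maximizer is therefore again carried by $E(S)$.

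For this maximizer, $g_\sigma:=\sum_\alpha\lambda_\alpha x^{2\alpha}$ has support in $\mathcal A$ by (1). By (6), it equals $(x^\sigma)^2$ plus a sum of squares. For small $\epsilon>0$, the polynomial $p+\epsilon\sum_{\sigma\in S}g_\sigma$ has support exactly $\mathcal A$ and has the required decomposition. ∎

## VI. Conclusions

The zero diagonal algorithm deletes degree vectors until the midpoint condition (1) holds. That condition confines a set to half the Newton polytope. The degree vectors of any SOS decomposition already satisfy it, so they start in the list and are never deleted. These observations prove the main theorem of [10], with its last clause corrected to refer to supports. The same weight-moving argument shows that, for an SOS polynomial, the output is the smallest list that keeps all decompositions and depends only on the support.
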